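\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\IL}{\mathsf{IL}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
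\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A short proof of fast hierarchical matrix construction from
matrix-vector multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the result of Lin, Lu and Ying that an
$n\times n$ $\mH^2$-matrix can be constructed from $\Or(\log n)$
matrix-vector multiplications and $\Or(n\log n)$ further operations.
The basis and the near field of a box solve a single least squares
problem. This problem lives in a space of bounded dimension, so it can
be solved on a few random samples. For exact ranks, the only
probabilistic input is that a Gaussian matrix has full rank. For
approximate ranks, the same argument gives, up to a constant, the
quasi-optimal error bound recently obtained by Yesypenko.
\end{abstract}

\end{frontmatter}

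\section{Introduction}

Let $G$ be an unknown symmetric $n\times n$ matrix that is accessible
only through a subroutine $f\mapsto Gf$. One call of the subroutine is
a \textsf{matvec}. Given that the interactions between well separated
parts of a two dimensional grid have low rank, we want to compute a
hierarchical representation \cite{Hackbusch,HKS} of $G$. The main
result of Lin, Lu and Ying \cite{LLY} is that, for bounded ranks, an
$\mH^2$ representation can be computed with $\Or(\log n)$
\textsf{matvec}s and $\Or(n\log n)$ extra operations. For the larger
classes of $\mH^1$ and uniform $\mH^1$ matrices they obtain
$\Or(\log n)$ \textsf{matvec}s and $\Or(n\log^2 n)$ extra operations.
We reprove the first statement in Theorem~\ref{thm:main} and the second
in Corollary~\ref{cor:H1}.

\subsection{Motivation}

The typical $G$ is the inverse of a discretized elliptic operator. It
has hierarchical structure \cite{BH} and a fast solver applies it to
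vectors, but its entries are not available.

The construction in \cite{LLY} is called peeling. It colors the boxes,
recovers each low-rank block separately, merges the resulting bases,
makes them nested, and probes the near field with a second coloring.
Its derivation is rigorous when the ranks are exact. Whether truncation
errors accumulate is left open there. A rigorous treatment of
approximate ranks is now available for a bottom-up algorithm \cite{Y},
through separate estimates for two randomized stages and an analysis of
their dependence. Our aim is to cover exact and approximate ranks
together with one inequality and one matrix identity. They are
\eqref{eq:chain} and \eqref{eq:split} below.

\subsection{Randomized least squares}\label{sec:tool}

Our only tool is the sketch-and-solve principle \cite{DMM,Sarlos}, in
the one-sided form discussed in \cite{CEMT,EKN}. What matters here is
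that the set over which one minimizes can be arbitrary. A matrix is
called Gaussian if its entries are independent standard normal
variables, and $W^\dagger$ denotes the pseudoinverse of $W$.

\begin{lemma}\label{lem:sketch}
Let $b\ge4$ be an integer, and let $\mE$ be a fixed set of matrices
whose rows all lie in one subspace of dimension at most $10b$. Let
$\Omega$ be Gaussian with $s=16b$ columns, and let $E\in\mE$ minimize
$\norm{E\Omega}_F$. Then for every fixed $E_*\in\mE$,
\[
  \EE\norm{E}_F^2\le 60\,\norm{E_*}_F^2 .
\]
\end{lemma}

\begin{proof}
Let the rows of $R$ be an orthonormal basis of the subspace. The matrix
$W=R\Omega$ is Gaussian, so it has full row rank almost surely. From
$E=ER^\TT R$ we get $ER^\TT=E\Omega W^\dagger$, and therefore
\begin{equation}\label{eq:chain}
  \norm{E}_F\le\norm{W^\dagger}_2\norm{E\Omega}_F
  \le\norm{W^\dagger}_2\norm{E_*\Omega}_F .
\end{equation}

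It remains to take moments. Adding rows to $W$ can only increase
$\norm{W^\dagger}_2$, so we may suppose that $W$ has $s-p$ rows with
$p=6b\ge24$. For an $(s-p)\times s$ Gaussian matrix with $s-p\ge2$ and
$p\ge4$, one has \cite[Proposition~10.4]{HMT}
\[
  \mathbb{P}\Bigl\{\norm{W^\dagger}_2\ge\frac{e\sqrt s}{p+1}\,t\Bigr\}
  \le t^{-(p+1)},\qquad t\ge1 .
\]
Integration gives
$\EE\norm{W^\dagger}_2^4\le(1+\frac{4}{p-3})\,e^4s^2/(p+1)^4$.
By the singular value decomposition (SVD) of $E_*$, the variable
$\norm{E_*\Omega}_F^2$ is a combination of $\chi^2_s$ variables with
nonnegative weights of sum $\norm{E_*}_F^2$. Hence
$\EE\norm{E_*\Omega}_F^4\le(s+1)^2\norm{E_*}_F^4$. Squaring
\eqref{eq:chain} and applying the Cauchy--Schwarz inequality gives the
claim with the constant $\sqrt{25/21}\,e^2(16/6)^2<60$.
\end{proof}

\begin{remark}
For exact ranks we shall have $E_*=0$, and the proof ends at
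\eqref{eq:chain}. In general, the cited tail bound serves only to make
the constant independent of $b$. A constant $\Or(b)$ follows without
it, because $\norm{W^\dagger}_F^2$ is a sum of $10b$ reciprocals of
$\chi^2_{p+1}$ variables.
\end{remark}

\subsection{Bottom-up construction of $\mH$-matrix}

The idea is easiest to see in one dimension. Divide the indices into
intervals $\mI$ of length $2k$, and suppose that each off-diagonal
block row $G(\mI,\mI^c)$ has rank at most $k$. Equivalently, the
equation
\begin{equation}\label{eq:local}
  (\Id-U_\mI U_\mI^\TT)\,\bigl(G(\mI,:)-B_\mI\bigr)=0
\end{equation}
has a solution in which $U_\mI$ has $k$ orthonormal columns and $B_\mI$
vanishes outside the columns $\mI$.

For every choice of $U_\mI$ and $B_\mI$, the rows of the left hand side
lie in the span of the $2k$ rows of $G(\mI,:)$ and $2k$ coordinate
vectors. We do not know this span. Still, multiplication by a Gaussian
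matrix $\Omega$ with $4k$ columns is almost surely injective on it.
So \eqref{eq:local} is equivalent to its product with $\Omega$, which
involves $G$ only through $G\Omega$. The same $\Omega$ serves all
intervals.

Put $U=\diag(U_\mI)$, $P=UU^\TT$ and $Q=\Id-P$. Solving
\eqref{eq:local} determines the block diagonal matrix $QG$. Since $G$
is symmetric,
\begin{equation}\label{eq:split}
  G=U\,(U^\TT GU)\,U^\TT+QG+P\,(QG)^\TT .
\end{equation}
Only $U^\TT GU$ is still unknown. It has half the size of $G$ and we
can apply it to vectors, so we merge adjacent intervals and repeat.
When the ranks are approximate, we solve the sampled equation in the
least squares sense and use Lemma~\ref{lem:sketch}.

\subsection{Related works}

Peeling was streamlined by Martinsson \cite{M16} and by Levitt and
Martinsson \cite{LMcolor}, who optimize the coloring and sample the
shared bases directly. Chen et al.\ \cite{Chen} proved an error bound
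for a modified peeling algorithm that uses more \textsf{matvec}s. They
work under weak admissibility, where all off-diagonal blocks are
compressed.

The bottom-up scheme is due to Levitt and Martinsson \cite{LM}, also
under weak admissibility. For each box they first find a basis, by
combining the test vectors so that they vanish on the near field (block
nullification). They then compute the near field with a pseudoinverse
(block extraction). Yesypenko and Martinsson \cite{YM} used these two
stages under strong admissibility, which is the setting of \cite{LLY}.
Amsel et al.\ \cite{Amsel} drew fresh test vectors on each level and
proved quasi-optimality in the weakly admissible case, using
projection-cost-preserving sketches. The telescoping formula behind
these methods goes back to the nonstandard form of Beylkin, Coifman and
Rokhlin \cite{BCR}.

The closest work is that of Yesypenko \cite{Y}, who proves
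quasi-optimality under strong admissibility. Our algorithm is
essentially the symmetric case of her resketched recovery, and we claim
neither the algorithm nor the order of the error bound as new. The use
of orthogonality to add the errors of different levels is also found in
\cite{Amsel,Y}. The result in \cite{Y} further covers adaptive trees,
nonsymmetric matrices and small oversampling.

Our contribution is the proof. The one-level analysis in
\cite[Section~2.2]{Y} has four ingredients:
\begin{enumerate}
\item the nullified test matrix is again Gaussian;
\item a randomized range finder theorem bounds the error of the
  truncated basis;
\item a second estimate bounds the contamination of the extracted near
  field by the far field;
\item the two stages use conditionally independent parts of the test
  matrix, so the two bounds can be combined.
\end{enumerate}
We need none of them. If the whole null space is used, the two stages
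together compute the exact minimizer of one sampled problem, and
\eqref{eq:chain} bounds their joint error. Compared with peeling, the
proof needs no coloring, no randomized low-rank approximation theorem,
and no uniformization or projection of bases.

\section{Algorithm}

Sections~\ref{sec:geom} and \ref{sec:H} fix the setting, which is that
of \cite{LLY}. The main theorem is stated and proved in
Sections~\ref{sec:outline} and \ref{sec:details}. The other two formats
are treated in Section~\ref{sec:variants}. We count operations in exact
arithmetic. A Gaussian sample has unit cost, and the SVD of a
$p\times q$ matrix with $p\le q$ costs $\Or(p^2q)$.

\subsection{Geometric setup and notations}\label{sec:geom}

The indices of $G$ are the $n=N^2$ points of a periodic $N\times N$
grid, where $N$ is a power of $2$. Level $l$ divides the grid into
$2^l\times2^l$ equal boxes. The last level is $L\ge3$. Its boxes, the
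leaves, contain $m=n/4^L$ points each, and $m$ is a constant.

For a box $\mI$ on level $l\ge3$, the neighbor list $\NL(\mI)$ consists
of $\mI$ and the eight boxes around it. On level $2$ we declare all
$16$ boxes to be neighbors of one another. Parents of neighbors are
then neighbors. If $\mI$ is on level $l\ge3$ and has parent $\mP$, its
interaction list $\IL(\mI)$ consists of those children of boxes in
$\NL(\mP)$ that are not in $\NL(\mI)$. It has $55$ members for $l=3$
and $27$ for $l>3$. Both lists define symmetric relations.

The near field $\mN_\mI$ is the union of the boxes in $\NL(\mI)$, and
the far field $\mF_\mI$ is its complement. The far field is empty on
level $2$. On finer levels we have the disjoint union
\begin{equation}\label{eq:far}
  \mF_\mI=\mF_\mP\cup\bigcup_{\mJ\in\IL(\mI)}\mJ .
\end{equation}
Hence the blocks $G(\mI,\mJ)$ with $\mJ\in\IL(\mI)$, together with the
blocks between neighboring leaves, partition $G$. We call
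$G(\mI,\mF_\mI)$ a far-field block. Finally, $\tau_k(X)$ denotes the
Frobenius distance from $X$ to the matrices of rank at most $k$.
Matrices with no rows or no columns are allowed.

\subsection{Hierarchical matrix}\label{sec:H}

\begin{defn}
A symmetric matrix $H$ is an \emph{$\mH^1$-matrix of rank $k$} if
\[
  H(\mI,\mJ)=V_{\mI\mJ}N_{\mI\mJ}V_{\mJ\mI}^\TT
  \qquad\text{for all }\mJ\in\IL(\mI),
\]
where each $V_{\mI\mJ}$ has at most $k$ orthonormal columns. It is a
\emph{uniform $\mH^1$-matrix of rank $k$} if one can take
$V_{\mI\mJ}=V_\mI$ independent of $\mJ$. It is an \emph{$\mH^2$-matrix
of rank $k$} if, in addition, the bases are nested:
$V_\mI(\mC,:)=V_\mC T_{\mC\mI}$ for every child $\mC$ of $\mI$.
\end{defn}

A representation lists these factors and the blocks between neighboring
leaves. In the $\mH^2$ case the bases are stored only on the leaves,
and the others are given by the transfer matrices $T_{\mC\mI}$.

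If the bases are nested, induction on \eqref{eq:far} shows that the
columns of $H(\mI,\mF_\mI)$ lie in the range of $V_\mI$. So all
far-field blocks of $H$ have rank at most $k$. For any matrix $H$ with
this last property,
\begin{equation}\label{eq:opt}
  \sum_{\mI\text{ on level }l}\tau_k\bigl(G(\mI,\mF_\mI)\bigr)^2
  \le\norm{G-H}_F^2 ,
\end{equation}
because the blocks in the sum are disjoint.

\subsection{Bottom-up algorithm: outline and preparation}
\label{sec:outline}

\begin{theorem}\label{thm:main}
Let $G$ be symmetric, let $k\ge1$, and put $b=\max(m,4k)$. With
$16b(L-1)$ \textsf{matvec}s and $\Or(b^2nL)$ extra operations,
Algorithm~\ref{alg:main} computes a representation of an $\mH^2$-matrix
$\wh G$ of rank $k$ such that
\[
  \EE\norm{G-\wh G}_F^2\le120\,(L-2)\,\norm{G-H}_F^2
\]
for every $H$ whose far-field blocks have rank at most $k$. In
particular, if $G$ is an $\mH^2$-matrix of rank $k$, then $\wh G=G$
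almost surely.
\end{theorem}

For bounded $k$ the costs are $\Or(\log n)$ \textsf{matvec}s and
$\Or(n\log n)$ operations, as in \cite{LLY}. The tolerance-based
definition of $\mH^2$-matrices used there is treated in
Section~\ref{sec:tol}.

On each level we sample the current matrix, fit each box, and restrict
the matrix to the bases found. We first describe the fit. Let $A$ be a
matrix whose indices are distributed among the boxes of a level
$l\ge3$, at most $b$ to a box, and let $Y=A\Omega$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE $B_\mI(:,\mN_\mI)=Y(\mI,:)\,\Omega(\mN_\mI,:)^\dagger$ and
  $B_\mI(:,\mF_\mI)=0$;
\STATE $Z=Y(\mI,:)-B_\mI\Omega$;
\STATE Let $U_\mI$ hold the first $\min(k,\rank Z)$ left singular
  vectors of $Z$.
\end{algorithmic}
\caption{Fit a box $\mI$ to the samples $Y=A\Omega$}
\label{alg:fit}
\end{algorithm}

\begin{lemma}\label{lem:fit}
Let $A$ be fixed and let $\Omega$ be Gaussian with $16b$ columns. The
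residual $E_\mI=(\Id-U_\mI U_\mI^\TT)(A(\mI,:)-B_\mI)$ satisfies
\[
  \EE\norm{E_\mI}_F^2\le60\,\tau_k\bigl(A(\mI,\mF_\mI)\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $\mE$ be the set of all matrices $Q(A(\mI,:)-B)$, where
$Q=\Id-UU^\TT$ for some $U$ with at most $k$ orthonormal columns, and
$B(:,\mF_\mI)=0$. Their rows lie in the span of at most $b$ rows of $A$
and $9b$ coordinate vectors. Choosing $B(:,\mN_\mI)=A(\mI,\mN_\mI)$ and
taking $U$ from the SVD of $A(\mI,\mF_\mI)$ gives a member of $\mE$ of
norm $\tau_k(A(\mI,\mF_\mI))$.

By Lemma~\ref{lem:sketch} it suffices to check that $E_\mI$ minimizes
$\norm{E\Omega}_F$ over $\mE$. The rows of $Z$ are orthogonal to the
row space of $\Omega(\mN_\mI,:)$, which contains the rows of
$(B_\mI-B)\Omega$. With the optimality of the truncated SVD, this gives
\begin{align*}
  \norm{Q(A(\mI,:)-B)\Omega}_F
  &=\norm{QZ+Q(B_\mI-B)\Omega}_F\ge\norm{QZ}_F\\
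  &\ge\norm{(\Id-U_\mI U_\mI^\TT)Z}_F=\norm{E_\mI\Omega}_F .\qedhere
\end{align*}
\end{proof}

Complexity analysis: If each box holds at most $a\le b$ indices,
Algorithm~\ref{alg:fit} works with matrices of size
$\Or(a)\times\Or(b)$ and costs $\Or(a^2b)$.

\subsection{Bottom-up algorithm: details}\label{sec:details}

We now prove Theorem~\ref{thm:main}. Start from $A_L=G$. After the
boxes on level $l$ have been fitted to samples of $A_l$, stack the
$B_\mI$ into a square matrix $B_l$ and put
\begin{gather*}
  U_l=\diag(U_\mI),\qquad P_l=U_lU_l^\TT,\qquad Q_l=\Id-P_l,\\
  S_l=Q_lB_l+P_l(Q_lB_l)^\TT,\qquad A_{l-1}=U_l^\TT A_lU_l .
\end{gather*}
Only the blocks of $S_l$ between neighbors on level $l$ can be nonzero.
The indices of $A_{l-1}$ are the columns of $U_l$. We regard the
columns of $U_\mI$ as lying in $\mI$, so a box on level $l-1$ holds at
most $4k\le b$ of them. We have
\[
  A_l=\Phi_l^\TT G\Phi_l,\qquad
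  \Phi_l=U_LU_{L-1}\cdots U_{l+1},\qquad\Phi_L=\Id,
\]
where $\Phi_l$ has orthonormal columns and is block diagonal with
respect to level $l$. Neither $A_l$ nor $\Phi_l$ is formed; they are
applied factor by factor.

The last matrix $A_2$ has at most $16b$ rows, so $16b$ Gaussian samples
determine it almost surely. Following \eqref{eq:split}, define
\begin{equation}\label{eq:rec}
  \wh A_2=A_2,\qquad \wh A_l=U_l\wh A_{l-1}U_l^\TT+S_l,\qquad
  \wh G=\tfrac12(\wh A_L+\wh A_L^\TT).
\end{equation}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\FOR{$l=L$ down to $2$}
\STATE Draw a new Gaussian $\Omega_l$ with $16b$ columns and form
  $Y_l=\Phi_l^\TT G\Phi_l\Omega_l$;
\STATE If $l\ge3$, apply Algorithm~\ref{alg:fit} to every box on level
  $l$ and form $U_l$, $S_l$;
\ENDFOR
\STATE $\wh A_2=Y_2\Omega_2^\dagger$;
\FOR{$l=3$ to $L$ and each $\mI$ on level $l$}
\STATE $N_{\mI\mJ}=\wh A_{l-1}(\mI,\mJ)$ for $\mJ\in\IL(\mI)$;
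\STATE $\wh A_l(\mI,\mJ)=U_\mI\wh A_{l-1}(\mI,\mJ)U_\mJ^\TT
  +S_l(\mI,\mJ)$ for $\mJ\in\NL(\mI)$;
\ENDFOR
\STATE Average $N_{\mI\mJ}$ with $N_{\mJ\mI}^\TT$, and likewise the
  neighbor blocks of $\wh A_L$.
\end{algorithmic}
\caption{Construct an $\mH^2$ representation from \textsf{matvec}s}
\label{alg:main}
\end{algorithm}

\subsubsection{The error}

The matrix $E_l=Q_l(A_l-B_l)$ has block rows $E_\mI$. Write the
identity \eqref{eq:split} for $A_l$ and subtract \eqref{eq:rec}:
\begin{equation}\label{eq:err}
  A_l-\wh A_l=U_l(A_{l-1}-\wh A_{l-1})U_l^\TT+E_l+P_lE_l^\TT .
\end{equation}
The three terms have the forms $P_lXP_l$, $Q_lX'$ and $P_lX''Q_l$. They
are therefore orthogonal in the Frobenius inner product, and
\[
  \norm{A_l-\wh A_l}_F^2\le
  \norm{A_{l-1}-\wh A_{l-1}}_F^2+2\norm{E_l}_F^2 .
\]
The block $A_l(\mI,\mF_\mI)$ is $G(\mI,\mF_\mI)$ multiplied on both
sides by matrices of norm at most one, so
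\begin{equation}\label{eq:mono}
  \tau_k\bigl(A_l(\mI,\mF_\mI)\bigr)\le\tau_k\bigl(G(\mI,\mF_\mI)\bigr).
\end{equation}
Apply Lemma~\ref{lem:fit} conditionally on the finer levels. With
\eqref{eq:mono} and \eqref{eq:opt} it gives
$\EE\norm{E_l}_F^2\le60\norm{G-H}_F^2$. Summing over $l=3,\dots,L$
proves the error bound for $\wh A_L$. Taking the symmetric part does
not increase the error.

\subsubsection{The representation}

For $\mI$ on level $l$ let
$V_\mI=\Phi_{l-1}(\mI,\mI)=\Phi_l(\mI,\mI)U_\mI$. This matrix has at
most $k$ orthonormal columns. It equals $U_\mI$ on a leaf, and
otherwise $V_\mI(\mC,:)=V_\mC U_\mI(\mC,:)$ for each child $\mC$. So
the bases are nested, with $T_{\mC\mI}=U_\mI(\mC,:)$.

If $\mJ\in\IL(\mI)$, no box inside $\mI$ is a neighbor of a box inside
$\mJ$. Thus $S_j(\mI,\mJ)=0$ for all $j\ge l$, and \eqref{eq:rec} gives
\[
  \wh A_L(\mI,\mJ)=V_\mI\,\wh A_{l-1}(\mI,\mJ)\,V_\mJ^\TT
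  =V_\mI N_{\mI\mJ}V_\mJ^\TT .
\]
Lines 7 and 8 read $\wh A_{l-1}(\mI,\mJ)$ only when the parents of
$\mI$ and $\mJ$ are neighbors. These entries were computed on the
preceding level, or in line 5. After line 10 we therefore hold an
$\mH^2$ representation of $\wh G$.

\subsubsection{The cost}

Each of the $L-1$ levels uses $16b$ \textsf{matvec}s. A box on level
$l$ holds at most $a_l=\min(b,n/4^l)$ indices of $A_l$. Summing two
geometric series,
\begin{equation}\label{eq:sum}
  \sum_l4^la_l^2=\sum_l\min(4^lb^2,\,4^{-l}n^2)=\Or(nb).
\end{equation}
So applying $\Phi_l$ or $\Phi_l^\TT$ to a vector costs $\Or(nb)$, and
line 2 takes $\Or(b^2nL)$ extra operations in total. All other work is
$\Or(a_l^2b)$ per box on level $l$, which is $\Or(b^2n)$ in total by
\eqref{eq:sum}. This completes the proof of Theorem~\ref{thm:main}.
\qed

\subsection{Bottom-up algorithm: variants}\label{sec:variants}

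For exact ranks the first set of samples can be reused on all levels.
The update \eqref{eq:carry} below is that of \cite{LM}; its strongly
admissible version is called carried recovery in \cite{Y}.

\begin{theorem}\label{thm:once}
Let $G$ be symmetric with all far-field blocks of rank at most $k$, and
put $b=\max(m,4k)$. An $\mH^2$ representation of $G$ of rank $k$ can be
computed almost surely with $16b$ \textsf{matvec}s and $\Or(b^2n)$
extra operations.
\end{theorem}

\begin{proof}
Make two changes in Algorithm~\ref{alg:main}. First, replace each
$U_\mI$ by the basis of its range that Gram--Schmidt produces from the
columns of $U_\mI U_\mI^\TT$. Then $U_\mI$ depends only on its range.
Second, execute line 2 only for $l=L$, and afterwards set
\begin{equation}\label{eq:carry}
  \Omega_{l-1}=U_l^\TT\Omega_l,\qquad
  Y_{l-1}=U_l^\TT(Y_l-S_l\Omega_l).
\end{equation}
Both changes cost $\Or(a_l^2b)$ per box, so \eqref{eq:sum} gives the
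operation count.

We show by downward induction that, outside a null set, $A_l$ is a
nonrandom matrix, $Y_l=A_l\Omega_l$, and $\Omega_l$ is Gaussian.
Suppose this holds on level $l\ge3$. Lemma~\ref{lem:fit} and
\eqref{eq:mono} give $E_l=0$ almost surely. Hence
$A_l=U_lA_{l-1}U_l^\TT+S_l$ by \eqref{eq:split}, and so
$Y_{l-1}=A_{l-1}\Omega_{l-1}$. Since $E_\mI=0$, the range of $U_\mI$
contains that of $A_l(\mI,\mF_\mI)$. The reverse inclusion holds
because
\[
  Z=A_l(\mI,\mF_\mI)\,\Omega_l(\mF_\mI,:)\,
  \bigl(\Id-\Omega_l(\mN_\mI,:)^\dagger\,\Omega_l(\mN_\mI,:)\bigr).
\]
Thus $U_l$ is nonrandom. It follows that $A_{l-1}$ is nonrandom and
$U_l^\TT\Omega_l$ is Gaussian, which completes the induction. All $E_l$
vanish and $\wh A_2=A_2$, so \eqref{eq:err} gives $\wh G=G$.
\end{proof}

The two variants in \cite{LLY} now follow from the familiar fact that
bases can be made nested at the price of a logarithmic factor in the
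rank.

\begin{corollary}\label{cor:H1}
Let $G$ be an $\mH^1$-matrix or a uniform $\mH^1$-matrix of rank
$r\ge1$. A representation of $G$ of the same type and rank can be
computed almost surely with $\Or(r\log n)$ \textsf{matvec}s and
$\Or(r^2n\log^2n)$ extra operations.
\end{corollary}

\begin{proof}
By \eqref{eq:far}, every far-field block has rank at most
$k=(55+27(L-3))r$. Theorem~\ref{thm:once}, with $b=\Or(rL)$, gives
$G(\mI,\mJ)=V_\mI N_{\mI\mJ}V_\mJ^\TT$ within the stated costs. It
remains to reduce the rank to $r$.

The bases are orthonormal, so $\rank N_{\mI\mJ}\le r$. One SVD for each
unordered pair gives $N_{\mI\mJ}=X_{\mI\mJ}M_{\mI\mJ}X_{\mJ\mI}^\TT$,
where each $X$ has at most $r$ orthonormal columns. The bases
$V_\mI X_{\mI\mJ}$ and the matrices $M_{\mI\mJ}$ give the $\mH^1$
representation. In the uniform case the whole block row
$[N_{\mI\mJ}]_{\mJ\in\IL(\mI)}$ has rank at most $r$. Take an
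orthonormal basis $X_\mI$ of its range, and use $V_\mI X_\mI$ and
$X_\mI^\TT N_{\mI\mJ}X_\mJ$.

The small factorizations cost $\Or(b^2n)$ by \eqref{eq:sum}. All new
bases on level $l$ are obtained by applying $\Phi_{l-1}=\diag(V_\mI)$
to at most $55r$ vectors, which costs $\Or(rnb)$ per level. The total
is $\Or(r^2nL^2)$.
\end{proof}

\section{Accuracy for a prescribed tolerance}\label{sec:tol}

In \cite{LLY} the class $\mH^2$ is defined through blockwise
tolerances, with bases that are only approximately nested, and the
accuracy is examined numerically. We check that
Theorem~\ref{thm:main} covers that definition. With its implicit
constant written as $c$, the hypothesis is the following. For every
$0<\veps\le1/2$ there are matrices $V_\mI$ with at most
$c\log(1/\veps)$ orthonormal columns, and matrices $N_{\mI\mJ}$ and
$T_{\mC\mI}$, such that
\begin{equation}\label{eq:tol}
\begin{aligned}
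  \norm{G(\mI,\mJ)-V_\mI N_{\mI\mJ}V_\mJ^\TT}_2
    &\le\veps\norm{G(\mI,\mJ)}_2,&&\mJ\in\IL(\mI),\\
  \norm{V_\mI(\mC,:)-V_\mC T_{\mC\mI}}_2
    &\le c\veps,&&\mC\text{ a child of }\mI .
\end{aligned}
\end{equation}

\begin{corollary}
Under this hypothesis, Algorithm~\ref{alg:main} with
$k=\lceil c\log(1/\veps)\rceil$ satisfies
$\EE\norm{G-\wh G}_F^2\le CkL^3\veps^2\norm{G}_F^2$, where $C$ depends
only on $c$.
\end{corollary}

\begin{proof}
We may take $T_{\mC\mI}=V_\mC^\TT V_\mI(\mC,:)$, since this choice
minimizes the second norm in \eqref{eq:tol}. The four transfer matrices
of $\mI$ then stack to a matrix $T_\mI$ with $\norm{T_\mI}_2\le1$ and
$\norm{V_\mI-\diag(V_\mC)T_\mI}_2\le2c\veps$. Define exactly nested
matrices by $\wt V_\mI=V_\mI$ on the leaves and
$\wt V_\mI=\diag(\wt V_\mC)T_\mI$ on coarser levels. By induction,
$\norm{\wt V_\mI}_2\le1$ and
$\norm{V_\mI-\wt V_\mI}_2\le2c(L-l)\veps$ on level $l$.

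Let $H$ agree with $G$ between neighboring leaves, and put
$H(\mI,\mJ)=\wt V_\mI N_{\mI\mJ}\wt V_\mJ^\TT$ for $\mJ\in\IL(\mI)$.
By nestedness, its far-field blocks have rank at most $k$. Fix
$\mJ\in\IL(\mI)$, and write $g=\norm{G(\mI,\mJ)}_2$ and
$\Delta=G(\mI,\mJ)-H(\mI,\mJ)$. Since $\norm{N_{\mI\mJ}}_2\le2g$, we
have $\norm{\Delta}_2\le(1+8cL)\veps g$. For $j\ge k$, the hypothesis
with tolerance $e^{-j/c}$ and the bound $\rank H(\mI,\mJ)\le k$ show
that the singular values satisfy
\[
  \sigma_{k+j+1}(\Delta)\le\sigma_{j+1}\bigl(G(\mI,\mJ)\bigr)
  \le e^{-j/c}g .
\]
Therefore
\[
  \norm{\Delta}_F^2\le2k\norm{\Delta}_2^2+\sum_{j\ge k}e^{-2j/c}g^2
  \le C'kL^2\veps^2\norm{G(\mI,\mJ)}_F^2 ,
\]
with $C'$ depending only on $c$. Sum over the blocks and apply
Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions and future work}

The construction of an $\mH^2$-matrix from $\Or(\log n)$
\textsf{matvec}s and $\Or(n\log n)$ extra operations rests on two
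facts. All candidate residuals of a box have their rows in one space of
bounded dimension, so they can be compared on a bounded number of random
vectors. The identity \eqref{eq:split} then leaves a smaller problem of
the same kind, and the squared errors of the levels add.

Theorem~\ref{thm:once} and Corollary~\ref{cor:H1} are proved for exact
ranks, which is the case established by the argument in \cite{LLY}. For
approximate ranks the bases depend on the samples, so the reused test
matrix in \eqref{eq:carry} need not be Gaussian. Whether the error
bound of Theorem~\ref{thm:main} holds with a single set of samples, a
question raised in \cite{Amsel} under weak admissibility, is not
settled here.

\end{document}
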